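\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\prp}{p_\mathrm{p}}
\newcommand{\pip}{\pi_\mathrm{p}}
\newcommand{\pin}{\pi_\mathrm{n}}
\newcommand{\Xp}{\mathcal{X}_\mathrm{p}}
\newcommand{\Xu}{\mathcal{X}_\mathrm{u}}
\newcommand{\xp}{x^\mathrm{p}}
\newcommand{\xu}{x^\mathrm{u}}
\newcommand{\Np}{{n_\mathrm{p}}}
\newcommand{\Nu}{{n_\mathrm{u}}}
\newcommand{\hRp}{\widehat{R}_\mathrm{p}}
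\newcommand{\hRu}{\widehat{R}_\mathrm{u}}
\newcommand{\hRpu}{\widehat{R}_\mathrm{pu}}
\newcommand{\tRpu}{\widetilde{R}_\mathrm{pu}}
\newcommand{\dR}{\widehat{R}_\mathrm{dpu}}
\newcommand{\Rsig}{R_\mathrm{sig}}
\newcommand{\Rhid}{R_\mathrm{hid}}
\newcommand{\Rch}{R_\mathrm{ch}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\tF}{\widetilde{F}}

\title{Scale-Free Positive-Unlabeled Learning with\\Dithered Risk Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a flexible model is trained from \emph{positive}~(P) and \emph{unlabeled}~(U) data, the unbiased empirical risk becomes negative and the classifier overfits. The standard remedy is to keep the risk non-negative. We prove that this remedy does not survive a growing bound on the weights: on a linear problem with a constant margin, it ends up misclassifying almost the whole negative class. We then propose a \emph{dithered risk estimator}, which attaches a random sign to each U point. It is unbiased, convex and unbounded from below, and its minimizer has a \emph{scale-free} test error bound. For every distribution and every convex model, the bound depends on the norm of a good classifier and does not grow with the radius of the model. For a universal model the limiting error is at most three times the Bayes error, however fast the radius grows, and the constant in our bound is tight. With any bounded kernel, the same holds for gradient descent run forever without regularization. The proof also covers label noise: if the clean labels are deterministic, the ordinary unbiased logistic estimator with a universal kernel is consistent without regularization or early stopping.
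\end{abstract}

\section{Introduction}

In \emph{positive-unlabeled}~(PU) \emph{learning}, a binary classifier is trained without any \emph{negative}~(N) data \citep{denis98,elkan08}. A central approach rewrites the risk in terms of the P and U distributions and minimizes an \emph{unbiased risk estimator} \citep{plessis14,plessis15,niu16}.

Kiryo et al.~\cite{kiryo17} observed that flexible models drive this estimator below zero and overfit badly. They asked whether the overfitting can be reduced by changing the estimator alone, with the model and the data left as they are, and answered with the \emph{non-negative risk estimator}. Their correction works well in experiments. It has been carried over to other kinds of weak supervision \citep{ishida19,lu20}, and negative empirical risk is now widely regarded as the cause of the overfitting; see the survey \cite{wang26}, and \cite{chou20} for an account based on gradient variance.

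However, the standard guarantees do not cover the situation for which the correction was designed. The bounds for corrected estimators \citep{kiryo17,lu20,wang26} have the same order as those for unbiased ones. They grow linearly with the radius $B$ of the model and are trivial once $B$ exceeds the square root of the sample size. In supervised learning from separable data, margin theory removes this dependence on $B$, and explains why training may continue forever \citep{schapire98,soudry18}. That theory does not apply here, because a large margin between P and U data is exactly what has to be avoided. Is there a PU risk estimator whose minimizer stays accurate however large $B$ is?

We show that there is one, and that it is unbounded from below. The \emph{dithered risk estimator} is the unbiased logistic estimator minus $(1/\Nu)\sum_j\xi_jg(\xu_j)$, where the $\xi_j$ are random signs drawn once before training. Our results are as follows.
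\begin{enumerate}[label=(\Alph*),nosep]
  \item As $B\to\infty$, the unbiased and non-negative estimators lose an entire class on a linear problem with a constant margin, under both the sigmoid and logistic losses (Theorem~\ref{thm:fail}).
  \item The dithered estimator has a test error bound that only improves as $B$ grows, for every distribution and every convex model (Theorem~\ref{thm:main}). This includes kernel methods, two-layer ReLU networks and ensembles of deep networks. For universal models the limiting error is at most $3R^*$, where $R^*$ is the Bayes error. The constant in the bound is attained (Theorem~\ref{thm:tight}).
  \item For every bounded kernel, such a bound holds for arbitrarily small weight decay and in the limit of unregularized gradient descent, while the training risk diverges to $-\infty$ (Theorem~\ref{thm:gd}).
  \item Under label noise, the noise itself acts as the dither, so the estimator of \cite{natarajan13} has a scale-free guarantee with no modification (Theorem~\ref{thm:noise}).
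\end{enumerate}

In the terminology of \cite{mallinar22}, the overfitting of our estimator is at worst \emph{tempered}. The guarantees of this kind that we know for unregularized learning from noisy data concern either particular input distributions (e.g., \citep{chatterji21}) or rules with no known efficient implementation, such as the shortest program or a smallest or randomly drawn interpolating network \citep{manoj23,harel24}. Ordinary logistic regression may need early stopping \citep{wu25}. The \emph{unhinged loss} \citep{rooyen15} is unbounded from below and insensitive to $B$, but it only compares class means and can be inaccurate on separable data \citep{long21}.

Our proof builds on two earlier ideas. The first is that a linear-odd loss sees the labels only through a linear functional \citep{plessis15,patrini16}, so that its optimality conditions match moments, as in kernel mean matching \citep{huang06} and multiaccuracy \citep{kim19}. Ghai and Singh \cite{ghai25} used this in agnostic boosting to reuse labeled data at the cost of the base class only. They obtain an additive excess error, with fresh U data in each round, a prescribed number of rounds and a hold-out set. The second idea, from RATT \citep{garg21}, is that a risk minimizer fits wrongly labeled training points at least as well as wrongly labeled test points. RATT certifies generalization after training \emph{if} randomly assigned labels have not been fitted, and does not guarantee that this will happen. We construct an objective for which it provably happens at every scale, even when the model can fit any labeling.

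Section~\ref{sec:review} recalls the existing estimators, and Section~\ref{sec:dpu} shows how they fail and introduces ours. Section~\ref{sec:theory} contains the guarantees, Section~\ref{sec:noise} extends them to noisy labels, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{sec:proof}.

\section{Unbiased and non-negative PU learning}
\label{sec:review}

This section fixes the notation and recalls the estimators of \cite{plessis15,kiryo17}.

\paragraph{Problem settings}
Let $(X,Y)$ be an input and a label in $\{\pm1\}$. Write $p$ for the law of $X$, $\prp$ for its law given $Y=+1$, and $\eta(x)=\Pr\{Y=+1\mid X=x\}$. The \emph{class prior} $\pip=\bE[\eta(X)]\in(0,1)$ is known, and $\pin=1-\pip$. We observe two independent i.i.d.\ samples, $\Xp=\{\xp_i\}_{i=1}^\Np$ from $\prp$ and $\Xu=\{\xu_j\}_{j=1}^\Nu$ from $p$.

Let $\sigma(z)=1/(1+e^{-z})$ and $s(z)=\ln(1+e^z)$. The \emph{logistic loss} is $s(-yz)$ and the \emph{sigmoid loss} is $\sigma(-yz)$. We measure a decision function $g$ by $\Rsig(g)=\bE[\sigma(-Yg(X))]$. This is the test error of predicting $+1$ with probability $\sigma(g(x))$. It also controls the error $R_{01}(g)$ of predicting the sign of $g$:
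\begin{align}
\label{eq:zero-one}
R_{01}(g)-R^*\le2(\Rsig(g)-R^*),\qquad R^*=\bE[\min\{\eta(X),1-\eta(X)\}].
\end{align}
We write $\Rch=\bE[2\eta(X)(1-\eta(X))]\le2R^*$ for the limiting error of the nearest neighbor rule, found by Cover and Hart \cite{cover67}.

\paragraph{Risk estimators}
For a loss $\ell$, let $\hRp^\pm(g)$ be the average of $\ell(g(x),\pm1)$ over $\Xp$, and let $\hRu^-(g)$ be the average of $\ell(g(x),-1)$ over $\Xu$. \emph{Unbiased PU}~(uPU) and \emph{non-negative PU}~(nnPU) learning minimize, respectively,
\begin{align}
\label{eq:upu}
\hRpu(g)&=\pip\hRp^+(g)+\hRu^-(g)-\pip\hRp^-(g),\\
\label{eq:nnpu}
\tRpu(g)&=\pip\hRp^+(g)+\max\{0,\hRu^-(g)-\pip\hRp^-(g)\}
=\max\{\pip\hRp^+(g),\hRpu(g)\}
\end{align}
over a class $\cG$ of functions bounded by some $C_g$. A \emph{$\tau$-minimizer} of an objective is a function whose value is within $\tau$ of the infimum. We assume throughout that the restriction of $\cG$ to any finite set of inputs is compact, so that minimizers exist, and that suprema and selections of minimizers are measurable.

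\paragraph{Justification}
The \emph{Rademacher complexity} is $\fR_{n,q}(\cG)=\bE[\sup_{g\in\cG}\frac1n\sum_{i=1}^n\epsilon_ig(x_i)]$, where the $x_i\sim q$ and the uniform signs $\epsilon_i$ are independent. The estimation error bounds for both methods \citep{niu16,kiryo17} contain a multiple of $\pip\fR_{\Np,\prp}(\cG)+\fR_{\Nu,p}(\cG)$. A norm-bounded model has the form $\cG=B\cF$ for a unit ball $\cF$, and this term is then typically of order $B(\pip/\sqrt{\Np}+1/\sqrt{\Nu})$. We call a bound \emph{scale-free} if it does not increase with $B$.

\section{Dithered PU learning}
\label{sec:dpu}

We first show that \eqref{eq:upu} and \eqref{eq:nnpu} admit no useful scale-free bound, and then define an estimator that does.

\subsection{Motivation}
\label{sec:motivation}

Let $\mu_{+1},\mu_{-1}\in\bR^2$ be unit vectors with inner product $1/2$, and let $\mathbf{e}_1,\ldots,\mathbf{e}_d$ be the standard basis of $\bR^d$. Draw an \emph{index} $K$ uniformly from $\{1,\ldots,d\}$, independently of $Y$, and put
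\begin{align}
\label{eq:example}
X=(\mu_Y,\mathbf{e}_K)/\sqrt2,\qquad\cG_B=\{x\mapsto\langle w,x\rangle\mid\|w\|\le B\}.
\end{align}
This problem is easy: $\|X\|=1$, and $w^*=(2\sqrt2(\mu_{+1}-\mu_{-1}),0)$ has norm $2\sqrt2$ and satisfies $\langle w^*,X\rangle=Y$. Call a point \emph{fresh} if its index does not occur in the training data. When $d\gg(\Np+\Nu)^2$, the training indices are distinct with high probability and nearly all test points are fresh.

\begin{theorem}[Failure at large scale]
\label{thm:fail}
Fix training data from \eqref{eq:example} with distinct indices. Each of the following holds for all sufficiently large $B$.
\begin{enumerate}[label=(\Alph*),nosep]
  \item Suppose $\pip\Nu$ is not an integer. Every minimizer over $\cG_B$ of $\tRpu$ with the sigmoid or logistic loss, or of $\hRpu$ with the logistic loss, misclassifies every fresh N point.
  \item Suppose more than $\Np$ points of $\Xu$ belong to the P class. Every minimizer over $\cG_B$ of $\hRpu$ with the sigmoid loss misclassifies every fresh P point.
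  \item Fix $\tau>0$ and any objective that depends only on the values of $g$ on $\Xp\cup\Xu$ and is bounded from below. Some $\tau$-minimizer over $\cG_B$ misclassifies every fresh point.
\end{enumerate}
\end{theorem}

Part (B) is the overfitting reported in \cite{kiryo17}: the model separates $\Xp$ from $\Xu$. Part (A) has a different cause. There, a U point pushes $g$ down only until it has just crossed the decision boundary. The minimizer therefore leaves the N points of $\Xu$ barely on the negative side, and uses their own coordinates $\mathbf{e}_K$ to move them the last part of the way. A test point gets no such help. This concerns exact minimizers at large $B$, so it does not contradict the experiments of \cite{kiryo17}, which use regularization and finitely many epochs.

Part (C) tells us where to look. A scale-free guarantee that tolerates any optimization error is possible only for an objective that is unbounded from below.

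\subsection{Dithered risk estimator}

With the logistic loss, $\hRpu(g)=(1/\Nu)\sum_js(g(\xu_j))-(\pip/\Np)\sum_ig(\xp_i)$. We shall see that its minimizer labels $\Xu$ well at every scale. To transfer this to test data, the training points should stay correctly classified even when they pull in the wrong direction. We do not know which direction is wrong, so we choose one at random.

Let $\xi_1,\ldots,\xi_\Nu$ be independent uniform signs, independent of the data, and let $\psi_t(z)=s(z)-tz$. The \emph{dithered risk estimator} is
\begin{align}
\label{eq:dpu}
\dR(g)=\frac1\Nu\sum_{j=1}^\Nu\psi_{\xi_j}(g(\xu_j))-\frac{\pip}{\Np}\sum_{i=1}^\Np g(\xp_i),
\end{align}
and we call its minimization \emph{dithered PU}~(dPU) \emph{learning}. Since $\bE[\xi_j]=0$, it is an unbiased estimator of the logistic risk. Since $\psi_t'=\sigma-t$, a point with $\xi_j=+1$ always pushes $g$ up, and a point with $\xi_j=-1$ always pushes it down. Random linear terms are also added to objectives for differential privacy \citep{chaudhuri11}, where the analysis relies on a strongly convex regularizer. Table~\ref{tab:compare} compares the three methods.

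\begin{table}[t]
  \caption{Risk estimators, and their zero-one test errors on problem \eqref{eq:example} for large $d$ as $B\to\infty$.}
  \label{tab:compare}
  \centering\small
  \begin{tabular}{ll|ccc|l}
    \toprule
    Method & Loss & Unbiased & Convex & Bounded below & Test error\\
    \midrule
    uPU & sigmoid & $\checkmark$ & $\times$ & $\checkmark$ & $\ge\pip-o(1)$\\
    uPU & logistic & $\checkmark$ & $\checkmark$ & $\times$ & $\ge\pin-o(1)$\\
    nnPU & sigmoid & $\times$ & $\times$ & $\checkmark$ & $\ge\pin-o(1)$\\
    nnPU & logistic & $\times$ & $\checkmark$ & $\checkmark$ & $\ge\pin-o(1)$\\
    dPU & logistic & $\checkmark$ & $\checkmark$ & $\times$ & $\cO(\pip/\sqrt{\Np}+1/\sqrt{\Nu})$\\
    \bottomrule
  \end{tabular}
  \par\smallskip
  {\footnotesize The first four rows are under the conditions of Theorem~\ref{thm:fail}. The last row follows from \eqref{eq:scale-free} and is in expectation.}
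\end{table}

\subsection{Implementation}

Eq.~\eqref{eq:dpu} is a sum over data points, so any stochastic optimizer can be applied to it. The signs must be kept fixed during training, because redrawing them would average the dither away.

Algorithm~\ref{alg:dpu} is the version that we analyze for kernel models. Here $\phi$ maps inputs into a separable Hilbert space $\cH$ with $\|\phi(x)\|\le1$, and we identify $w\in\cH$ with the function $w(x)=\langle w,\phi(x)\rangle$. Neither of its two weight decay schedules depends on the kernel, the distribution or the sample sizes.

\begin{algorithm}[t]
  \caption{Dithered PU learning by gradient descent}
  \label{alg:dpu}
  \begin{algorithmic}
    \STATE \textbf{Input:} training data $(\Xp,\Xu)$; a schedule $\lambda_k=k^{-1/3}/2$ or $\lambda_k=0$
  \end{algorithmic}
  \begin{algorithmic}[1]
    \STATE Draw the signs $\xi_1,\ldots,\xi_\Nu$ and set $w_1=0$
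    \STATE \textbf{for} $k=1,2,\ldots$:
    \STATE \quad $w_{k+1}=(1-\lambda_k)w_k+\frac{\pip}{\Np}\sum_i\phi(\xp_i)+\frac1\Nu\sum_j\big(\xi_j-\sigma(w_k(\xu_j))\big)\phi(\xu_j)$
  \end{algorithmic}
\end{algorithm}

\section{Theoretical analyses}
\label{sec:theory}

Our bounds compare the trained classifier with an arbitrary fixed function $f$ through
\begin{align*}
\Lambda(f)=\bE\big[\max\{\eta(X)(1-f(X)),\,(1-\eta(X))(1+f(X))\}\big].
\end{align*}
The maximum is at most the sum of the positive parts of its two entries, and both entries equal $2\eta(1-\eta)$ when $f=2\eta-1$. Hence
\begin{align}
\label{eq:lambda}
\Lambda(f)\le\bE[\max\{0,1-Yf(X)\}],\qquad
\Lambda(f)\le\Rch+\bE|f(X)-(2\eta(X)-1)|.
\end{align}
In particular, $\Lambda(f)=0$ if $f$ separates the two classes with margin one.

\subsection{Error on the unlabeled data}

Let $\kappa>0$. We say that $\cG$ is \emph{star-shaped about $\kappa f$} if $(1-\theta)g+\theta\kappa f\in\cG$ for all $g\in\cG$ and $\theta\in[0,1]$. For a convex class this only means $\kappa f\in\cG$. Put
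\begin{align*}
\fC(\cG)=2\pip\fR_{\Np,\prp}(\cG)+3\fR_{\Nu,p}(\cG)+2C_g/\Nu+1/e.
\end{align*}
Let $y_j$ be the hidden label of $\xu_j$, and let $\Rhid(g)=(1/\Nu)\sum_j\sigma(-y_jg(\xu_j))$ be the error on these labels.

\begin{lemma}
\label{thm:hidden}
Let $\cG$ be star-shaped about $\kappa f$. Let $\hg$ minimize over $\cG$ either $\dR$, or $\hRpu$ with the logistic loss. Then
\begin{align*}
\bE[\Rhid(\hg)]\le\Lambda(f)+\fC(\cG)/\kappa.
\end{align*}
If $\cG$ is also star-shaped about $-\kappa f$, then $|\bE[\Rhid(\hg)]-\Rch|\le\bE|f(X)-(2\eta(X)-1)|+\fC(\cG)/\kappa$.
\end{lemma}

The complexity is divided by $\kappa$, which grows in proportion to the radius of the model. The reason is that the proof uses the derivative of the objective and never its value. The value may be very negative, but it can only fall at a slope as small as the sampling error. At a minimizer, the predictions $\sigma(\hg(\xu_j))$ therefore have nearly the same correlation with $f$ as the hidden labels.

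\subsection{Test error}

At a large scale, neither uniform convergence nor stability relates $\Rhid$ to $\Rsig$, and Theorem~\ref{thm:fail} shows that for uPU the two can be far apart. For dPU we use the following comparison, which needs no assumption on the model.

\begin{lemma}
\label{thm:compare}
Fix an objective $\Phi$, an input $x$, and numbers $n>0$ and $t\notin(0,1)$. Let $g$ be a $\tau$-minimizer of $\Phi$, and let $g^+$ be a $\tau'$-minimizer of $h\mapsto\Phi(h)+\psi_t(h(x))/n$ over the same class. Then
\begin{align*}
\sigma(g(x))&\le\sigma(g^+(x))+n(\tau+\tau')\quad\text{if }t\ge1,\\
\sigma(g(x))&\ge\sigma(g^+(x))-n(\tau+\tau')\quad\text{if }t\le0.
\end{align*}
\end{lemma}

Thus a test point is classified at least as well as it would be had it joined $\Xu$ with the wrong sign. Each point of $\Xu$ has the wrong sign with probability $1/2$, so Lemma~\ref{thm:hidden} controls the error on such points. This yields our main result.

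\begin{theorem}[Scale-free error bound]
\label{thm:main}
Let $\cG$ be star-shaped about $\kappa f$, and let $\hg$ be any $\tau$-minimizer of $\dR$ over $\cG$. For every distribution of $(X,Y)$,
\begin{align}
\label{eq:main}
\bE[\Rsig(\hg)]-R^*\le2\big(\Lambda(f)-R^*+\fC(\cG)/\kappa\big)+\Nu\tau.
\end{align}
In particular, let $\cF$ be a convex class of functions bounded by $1$, and let $\hg_B$ minimize $\dR$ over $B\cF$. Then for all $B,C>0$ and $f\in C\cF$,
\begin{align}
\label{eq:scale-free}
\bE[\Rsig(\hg_B)]\le2\Lambda(f)-R^*
+2C\left(2\pip\fR_{\Np,\prp}(\cF)+3\fR_{\Nu,p}(\cF)+\frac2\Nu+\frac1{eB}\right).
\end{align}
\end{theorem}

The right-hand side of \eqref{eq:scale-free} decreases in $B$. If some $f\in C\cF$ has margin one and the Rademacher complexities of $\cF$ decay as $n^{-1/2}$, the test error is $\cO(C(\pip/\sqrt{\Np}+1/\sqrt{\Nu}+1/B))$. More generally, call $\cF$ \emph{universal} if its Rademacher complexities tend to zero and $\bigcup_CC\cF$ is dense in $L^1(p)$. Let $\Np,\Nu,B\to\infty$ at \emph{arbitrary relative rates}. Then \eqref{eq:lambda} and Jensen's inequality give
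\begin{align}
\label{eq:three}
\limsup\bE[\Rsig(\hg_B)]\le2\Rch-R^*\le3R^*-4(R^*)^2.
\end{align}
By \eqref{eq:zero-one}, the limiting error of the sign of $\hg_B$ is at most $5R^*$. When the label is a function of the input, dPU is therefore consistent.

The theorem covers neural networks in three ways.
\begin{enumerate}[label=(\Alph*),nosep]
  \item \emph{Two-layer ReLU networks.} On inputs with $\|x\|\le1$, the networks $\sum_ma_m\max\{0,\langle u_m,x\rangle\}$ with $\sum_m(a_m^2+\|u_m\|^2)\le2B$ form a convex class $B\cF$ with $\fR_{n,q}(\cF)\le2/\sqrt n$ \citep{neyshabur15,bach17}. By Carath\'eodory's theorem, a global minimizer of any fixed width above $\Np+\Nu$ is a minimizer over this class.
  \item \emph{Ensembles.} Passing to the convex hull does not change the Rademacher complexity. So $\cF$ may consist of the weighted averages of networks from any bounded class, of any depth.
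  \item \emph{Skip connections.} Let $\cG=\cG_0+B\cF$, where $\cG_0$ is bounded by $M$ and closed under multiplication by numbers in $[0,1]$. This class is star-shaped about every element of $B\cF$, and the bracket in \eqref{eq:scale-free} grows by at most $7M/B$. Here $\cG_0$ may be non-convex, or contain all measurable functions bounded by $M$.
\end{enumerate}
If a wrong prior $\pip'$ is used in \eqref{eq:dpu}, the proof shows that \eqref{eq:main} holds with $2|\pip'-\pip|C_g$ added to $\fC(\cG)$, which is again scale-free.

The factor $2$ in \eqref{eq:main}, which produces the $3$ in \eqref{eq:three}, cannot be reduced.

\begin{theorem}[Tightness]
\label{thm:tight}
Let $X$ be uniform on $[0,1]$ and $\eta\equiv\pip<1/2$, so that $R^*=\pip$. There are convex classes $\cG$, depending on the sample sizes, and choices of $f$ and $\kappa$ such that for exact minimizers both sides of \eqref{eq:main} converge to $2R^*-4(R^*)^2$ as $\Np,\Nu\to\infty$.
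\end{theorem}

\subsection{Gradient descent}

We now remove the norm constraint altogether. Let $\chi=\pip/\sqrt{\Np}+3/\sqrt{\Nu}$, and define
\begin{align*}
\Gamma(\varepsilon)=\inf\nolimits_{f\in\cH}\{\Lambda(f)-R^*+\varepsilon\|f\|\}.
\end{align*}

\begin{theorem}[Training forever]
\label{thm:gd}
The following hold for every distribution and every feature map with $\|\phi\|\le1$.
\begin{enumerate}[label=(\Alph*),nosep]
  \item For every $\lambda>0$, the minimizer $w^\lambda$ of $\dR(w)+\lambda\|w\|^2/2$ satisfies
  \[\bE[\Rsig(w^\lambda)]-R^*\le2\Gamma(\chi+\sqrt\lambda).\]
  \item With $\lambda_k=k^{-1/3}/2$, every iterate of Algorithm~\ref{alg:dpu} satisfies
  \[\bE[\Rsig(w_k)]-R^*\le2\Gamma(\chi+k^{-1/6})+3k^{-1/3}.\]
  \item With $\lambda_k=0$, every iterate satisfies $\bE[\Rhid(w_k)]-R^*\le\Gamma(\chi+\sqrt{2/k})$, and
  \[\limsup\nolimits_{k\to\infty}\bE[\Rsig(w_k)]-R^*\le2\Gamma(\chi).\]
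\end{enumerate}
\end{theorem}

There is no condition on the dimension or on the spectrum of the kernel. If $\cH$ is dense in $L^1(p)$, as for the Gaussian and Laplace kernels on $\bR^d$, then $\limsup_{\varepsilon\to0}\Gamma(\varepsilon)\le\Rch-R^*$, and we recover the limit \eqref{eq:three}. On the other hand, whenever the training features are linearly independent, the training risk in (C) tends to $-\infty$ linearly in $k$ (see Lemma~\ref{thm:diverge}). An arbitrarily negative empirical risk is thus compatible with a vanishing test error.

Part (C) needs an additional argument, because its objective has no minimizer to which Lemma~\ref{thm:compare} could be applied. We compare the limiting velocities of two runs, with and without the test point. Either the velocities already decide the comparison, or they are equal. In the second case both runs approximately minimize objectives tilted by the same linear term, and Lemma~\ref{thm:compare} applies to those.

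\section{Beyond PU learning}
\label{sec:noise}

The analysis uses little that is specific to PU data. Suppose we observe i.i.d.\ pairs $(x_j,t_j)$, $j=1,\ldots,n$, where $x_j\sim p$ and the real \emph{target} $t_j$ satisfies
\begin{align}
\label{eq:targets}
\bE[t\mid x]=\eta(x),\quad\bE[(t-\eta(x))^2]\le V^2,\quad
\min\big\{\Pr\{t\ge1\mid x\},\Pr\{t\le0\mid x\}\big\}\ge a>0.
\end{align}
Then $\widehat R(g)=(1/n)\sum_j\psi_{t_j}(g(x_j))$ is an unbiased estimator of the logistic risk.

\begin{theorem}[General targets]
\label{thm:noise}
Assume \eqref{eq:targets} and $\|\phi\|\le1$. Let $w^\lambda$ minimize $\widehat R(w)+\lambda\|w\|^2/2$ for $\lambda>0$, and let $w_{k+1}=w_k-\nabla\widehat R(w_k)$ with $w_1=0$. Then
\begin{align*}
\bE[\Rsig(w^\lambda)]-R^*&\le\Gamma\big(V\sqrt{2/n}+\sqrt\lambda\big)/a,\\
\limsup\nolimits_{k\to\infty}\bE[\Rsig(w_k)]-R^*&\le\Gamma\big(V\sqrt{2/n}\big)/a.
\end{align*}
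\end{theorem}

For example, let the labels $+1$ and $-1$ be flipped with known probabilities $\rho_+,\rho_->0$, where $\rho_++\rho_-<1$, and let $\tilde y$ be the observed label. With $t=(\mathbf{1}\{\tilde y=+1\}-\rho_-)/(1-\rho_+-\rho_-)$, the estimator $\widehat R$ is exactly that of \cite{natarajan13} for the logistic loss. Condition \eqref{eq:targets} holds with $a=\min\{\rho_+,\rho_-\}$ and $V=1/(2(1-\rho_+-\rho_-))$. If the clean label is a function of the input and $\cH$ is dense in $L^1(p)$, then gradient descent run forever has clean test error tending to zero as $n\to\infty$, although the model may be able to memorize every flipped label.

Any bounded target with $\bE[t\mid x]=\eta(x)$ can be made to satisfy \eqref{eq:targets} with $a=1/2$ by adding a large enough multiple of a random sign. In particular, $t=\mathbf{1}\{y=+1\}+\xi$ gives a form of supervised kernel logistic regression that obeys \eqref{eq:three} without regularization.

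\section{Conclusions}
\label{sec:concl}

We showed that keeping the empirical risk non-negative does not protect PU learning when the scale of the model grows, and that an unbiased estimator with random signs does. Its test error is governed by the norm of a good classifier, for every distribution and every convex model, and for kernel models it remains so under unlimited training.

The results have limits. They hold in expectation. When the classes overlap they give a constant multiple of the Bayes error, whereas tuned regularization can reach the Bayes error itself. Without any weight decay, Theorem~\ref{thm:gd} bounds the test error only in the limit of training. Finally, for neural networks we need near-global minimizers over a star-shaped class, and we have run no experiments. Whether dithering helps stochastic gradient descent on ordinary deep networks is open.

\appendix
\section{Proofs}
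\label{sec:proof}

We write $z_+=\max\{0,z\}$.

\subsection{Proof of Theorem~\ref{thm:fail}}

We drop the factor $1/\sqrt2$ in \eqref{eq:example}, which only rescales $B$, and write $w(x)=\langle w,x\rangle$. For (A) and (B), take minimizers $w_B$ along a sequence $B\to\infty$ such that $w_B/B$ converges to some $v$. There are finitely many fresh points and the unit ball is compact, so it suffices to show that every such $v$ has strictly the wrong sign at the fresh points in question.

Let $v_0$ be the unit vector proportional to the sum of $(0,\mathbf{e}_K)$ over $\Xp$ minus the same sum over $\Xu$. It is positive on $\Xp$ and negative on $\Xu$. Both losses satisfy
\begin{align}
\label{eq:tail}
\sigma(-yz)\le\ell(z,y)\le e^{-yz}.
\end{align}

\paragraph{Part (A)}
Define
\begin{align*}
m(w)=\min_iw(\xp_i),\quad
W(w)=\frac\pip\Np\sum_iw(\xp_i)-\frac1\Nu\sum_jw(\xu_j)_+,\quad
L(w)=\#\{j\mid w(\xu_j)>0\}.
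\end{align*}
Firstly, we show that $v$ maximizes a function $J$ over the intersection of the unit ball with a closed cone $\mathcal{C}$, where
\begin{center}
\begin{tabular}{lll}
uPU, logistic: & $J=W$, & $\mathcal{C}=\bR^{2+d}$;\\
nnPU, logistic: & $J=m$, & $\mathcal{C}=\{W\ge0\}$;\\
nnPU, sigmoid: & $J=m$, & $\mathcal{C}=\{L<\pip\Nu\}$.
\end{tabular}
\end{center}
In each case $v_0\in\mathcal{C}$ and $J(v_0)>0$, so the maximum $\gamma$ is positive. We use
\begin{align}
\label{eq:log-form}
-W(w)\le\hRpu(w)&\le-W(w)+\ln2&&\text{(logistic)},\\
\label{eq:sig-form}
\hRpu(w)&=2\pip\hRp^+(w)+\frac1\Nu\sum\nolimits_j\sigma(w(\xu_j))-\pip&&\text{(sigmoid)}.
\end{align}
The first case is immediate from \eqref{eq:log-form}.

For the two nnPU cases, let $v^*$ attain $\gamma$, and let $v_\delta=(1-\delta)v^*+\delta v_0$ with $0<\delta<1$. Then $\|v_\delta\|\le1$ and $m(v_\delta)\ge(1-\delta)\gamma$. Moreover $\hRpu(Bv_\delta)<0$ for large $B$. For the logistic loss this holds because $W$ is concave, so $W(v_\delta)>0$. For the sigmoid loss, $v_\delta$ is negative at every U point where $v^*\le0$, so $\limsup_B\hRpu(Bv_\delta)\le L(v^*)/\Nu-\pip<0$. By \eqref{eq:nnpu} and \eqref{eq:tail}, for large $B$,
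\begin{align*}
\max\left\{\frac\pip\Np\sigma(-m(w_B)),\ \hRpu(w_B)\right\}
\le\tRpu(w_B)\le\tRpu(Bv_\delta)\le e^{-(1-\delta)\gamma B}.
\end{align*}
The first entry gives $m(v)\ge(1-\delta)\gamma$ for every $\delta$. The second gives $W(v)\ge0$ by \eqref{eq:log-form}, or $L(v)\le\pip\Nu$ by \eqref{eq:sig-form}. The last inequality is strict since $\pip\Nu$ is not an integer. Hence $v\in\mathcal{C}$ and $J(v)=\gamma$.

Secondly, consider the linear constraints
\begin{align*}
w(\xp_i)\ge v(\xp_i)\ \text{ for all }i,\qquad w(\xu_j)\le v(\xu_j)_+\ \text{ for all }j.
\end{align*}
Any solution $w$ lies in $\mathcal{C}$ and has $J(w)\ge\gamma$. Since $J$ is positively homogeneous, $\|w\|\ge1$. Therefore $v$ is the solution of minimum norm, and $\|v\|=1$. The KKT conditions give
\begin{align}
\label{eq:kkt}
v=\sum\nolimits_i\alpha_i\xp_i-\sum\nolimits_j\beta_j\xu_j,\qquad\alpha_i,\beta_j\ge0,
\end{align}
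with $v(\xu_j)\ge0$ whenever $\beta_j>0$. Let $y_j$ be the class of $\xu_j$, and put $A_{+1}=\sum_i\alpha_i-\sum_{y_j=+1}\beta_j$ and $A_{-1}=-\sum_{y_j=-1}\beta_j$. The value of $v$ at a fresh point of class $y$ is $c_y=A_y+A_{-y}/2$, while
\begin{align}
\label{eq:values}
v(\xp_i)=c_{+1}+\alpha_i,\qquad v(\xu_j)=c_{y_j}-\beta_j.
\end{align}
So $\beta_j>0$ implies $c_{y_j}>0$.

Suppose $c_{-1}\le0$. Then $A_{-1}=0$, and hence $c_{+1}=A_{+1}=2c_{-1}\le0$. All $\beta_j$ therefore vanish, and $\sum_i\alpha_i=A_{+1}\le0$. This gives $v=0$, a contradiction. Thus $c_{-1}>0$.

\paragraph{Part (B)}
Let $M(w)$ be the minimum of all the numbers $w(\xp_i)$ and $-w(\xu_j)$. By \eqref{eq:tail} and \eqref{eq:sig-form},
\begin{align*}
\min\{2\pip/\Np,1/\Nu\}\,\sigma(-M(w))\le\hRpu(w)+\pip\le3e^{-M(w)}.
\end{align*}
As $M(v_0)>0$, it follows that $v$ maximizes $M$ over the unit ball. After rescaling, $v$ is the solution of minimum norm of $M(w)\ge1$. Then \eqref{eq:kkt} and \eqref{eq:values} hold, with $v(\xp_i)=1$ whenever $\alpha_i>0$.

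Suppose $c_{+1}\ge0$. Then $\alpha_i\le1$ for all $i$, and $\beta_j\ge1$ whenever $y_j=+1$. By assumption this makes $A_{+1}<0$. Since $A_{-1}\le0$, we get $c_{+1}<0$, a contradiction.

\paragraph{Part (C)}
Choose values on the training data that are within $\tau$ of the infimum of the objective over all real values. Let the first two coordinates of $w$ be $\mu_{-1}-\mu_{+1}$. Use the coordinates of the training indices to produce the chosen values, and set the remaining coordinates to zero. This $w$ misclassifies every fresh point and is a $\tau$-minimizer for all $B\ge\|w\|$. \qed

\subsection{Proof of Lemma~\ref{thm:hidden}}
\label{sec:proof-hidden}

\paragraph{Preliminary}
We set up notation that serves all remaining proofs. Let $(x_j,t_j)$, $j=0,\ldots,n$, be i.i.d., where the pair with $j=0$ is not part of the training data. Let $Q$ be a random linear functional independent of these pairs. In PU learning, $n=\Nu$, $x_j=\xu_j$ and $Q(g)=(\pip/\Np)\sum_ig(\xp_i)$, with $t_j=\xi_j$ for dPU and $t_j=0$ for uPU. In Section~\ref{sec:noise}, $Q=0$.

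Write $\eta_j=\eta(x_j)$. For $I$ equal to $I_1=\{1,\ldots,n\}$ or $I_0=\{0,\ldots,n\}$, define
\begin{align*}
F_I(g)&=\frac1n\sum_{j\in I}\psi_{t_j}(g(x_j))-Q(g),\qquad
N_I(g)=Q(g)+\frac1n\sum_{j\in I}(t_j-\eta_j)g(x_j),\\
D_I(g)&=\frac1{|I|}\sum_{j\in I}\big(\eta_j-\sigma(g(x_j))\big)f(x_j).
\end{align*}
The training objective is $F_{I_1}$. In all cases $\bE[N_{I_1}(g)]=0$ for fixed $g$; in PU learning this is because $\pip\bE_{X\sim\prp}[g(X)]=\bE[\eta(X)g(X)]$. The derivative of $F_I$ at $g$ in the direction $h$ is
\begin{align}
\label{eq:derivative}
\frac1n\sum\nolimits_{j\in I}\big(\sigma(g(x_j))-\eta_j\big)h(x_j)-N_I(h).
\end{align}

Let $y^*(x)=+1$ if $\eta(x)\ge1/2$, and $y^*(x)=-1$ otherwise. The conditional excess risk of an output $z$ at $x$ is
\begin{align*}
\cE(x,z)=\eta(1-\sigma(z))+(1-\eta)\sigma(z)-\min\{\eta,1-\eta\}=|2\eta-1|\,\sigma(-y^*(x)z),
\end{align*}
where $\eta=\eta(x)$. Thus $\Rsig(g)-R^*=\bE[\cE(X,g(X))]$, which also proves \eqref{eq:zero-one}. For $q\in[0,1]$ and $u\in\bR$,
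\begin{align*}
\eta(1-q)+(1-\eta)q-(\eta-q)u\le\max\{\eta(1-u),(1-\eta)(1+u)\},
\end{align*}
because the left-hand side is affine in $q$ and the two entries on the right are its values at $q=0$ and $q=1$. Consequently, for any data-dependent $g$,
\begin{align}
\label{eq:in-sample}
\bE\left[\frac1{|I|}\sum\nolimits_{j\in I}\cE(x_j,g(x_j))\right]\le\Lambda(f)-R^*+\bE[D_I(g)].
\end{align}

Now let $\Omega$ be a penalty on a class that is star-shaped about $\kappa f$, with $\Omega((1-\theta)g+\theta\kappa f)\le(1-\theta)\Omega(g)+\theta\Omega(\kappa f)$ for all $g$ and $\theta\in[0,1]$. We claim that every minimizer $\hg$ of $F_I+\Omega$ satisfies
\begin{align}
\label{eq:moment}
\kappa D_I(\hg)\le\frac1e+\sup\nolimits_g\big\{N_I(g-\kappa f)+\Omega(\kappa f)-\Omega(g)\big\}.
\end{align}
Indeed, moving from $\hg$ towards $\kappa f$ cannot decrease the objective. With $q_j=\sigma(\hg(x_j))$, \eqref{eq:derivative} therefore gives
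\begin{align*}
\frac\kappa n\sum_{j\in I}(\eta_j-q_j)f(x_j)
\le\frac1n\sum_{j\in I}(\eta_j-q_j)\hg(x_j)+N_I(\hg-\kappa f)+\Omega(\kappa f)-\Omega(\hg).
\end{align*}
For all $z\in\bR$ and $\eta\in[0,1]$ we have $(\eta-\sigma(z))z\le|z|\sigma(-|z|)\le|z|e^{-|z|}\le1/e$. Multiply the display by $n/|I|\le1$. The supremum in \eqref{eq:moment} is non-negative, as $g=\kappa f$ shows, so \eqref{eq:moment} follows.

\paragraph{Proof}
Take $\Omega=0$ on $\cG$ and $I=I_1$. Decompose
\begin{align*}
N_{I_1}(g)=\big(Q(g)-\bE[Q(g)]\big)
+\Big(\bE[\eta(X)g(X)]-\frac1n\sum_{j=1}^n\eta_jg(x_j)\Big)+\frac1n\sum_{j=1}^nt_jg(x_j).
\end{align*}
We use two standard facts \citep[Lemmas 26.2 and 26.9]{ssbd14}. The expected one-sided uniform deviation of an empirical mean is at most twice the Rademacher complexity. Applying a $1$-Lipschitz map to each coordinate, here multiplication by $\eta_j$, does not increase that complexity. The expected supremum of the last term is $\fR_{\Nu,p}(\cG)$ for dPU and zero for uPU. Since $\bE[N_{I_1}(f)]=0$,
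\begin{align}
\label{eq:noise}
\bE\big[\sup\nolimits_{g\in\cG}N_{I_1}(g-\kappa f)\big]\le2\pip\fR_{\Np,\prp}(\cG)+3\fR_{\Nu,p}(\cG).
\end{align}
By \eqref{eq:moment}, $\bE[D_{I_1}(\hg)]\le\fC(\cG)/\kappa$. Given the observed data and the signs, $y_j=+1$ with probability $\eta_j$. Hence the left-hand side of \eqref{eq:in-sample} equals $\bE[\Rhid(\hg)]-R^*$, which proves the first claim.

For the second claim, applying the same bound to $-f$ gives $|\bE[D_{I_1}(\hg)]|\le\fC(\cG)/\kappa$. It remains to use the identity $\eta(1-q)+(1-\eta)q=2\eta(1-\eta)+(\eta-q)(2\eta-1)$ and $|\eta-q|\le1$. \qed

\subsection{Proof of Lemma~\ref{thm:compare}}

Let $z=g(x)$ and $z^+=g^+(x)$. Adding $\Phi(g)\le\Phi(g^+)+\tau$ to $\Phi(g^+)+\psi_t(z^+)/n\le\Phi(g)+\psi_t(z)/n+\tau'$ gives
\begin{align*}
\psi_t(z^+)-\psi_t(z)\le n(\tau+\tau').
\end{align*}
Let $t\ge1$. If $z\le z^+$ there is nothing to prove. Otherwise, integrating $\sigma'=\sigma(1-\sigma)\le t-\sigma=-\psi_t'$ from $z^+$ to $z$ yields $\sigma(z)-\sigma(z^+)\le\psi_t(z^+)-\psi_t(z)$. For $t\le0$ we may assume $z<z^+$, and we integrate $\sigma'\le\sigma-t=\psi_t'$ from $z$ to $z^+$. \qed

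\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Preliminary}
As in conformal prediction \citep{vovk05}, we add the test point to the sample and use exchangeability. Let
\begin{align*}
A=\{y^*(x_0)=-1,\ t_0\ge1\}\cup\{y^*(x_0)=+1,\ t_0\le0\}
\end{align*}
be the event that the extra pair pushes in the wrong direction. Given $x_0$ and the training data, $A$ has probability at least $a$ under \eqref{eq:targets}, and exactly $a=1/2$ for dPU.

Let $g$ be computed from the training data. Let $g^+$ be computed from $Q$ and all $n+1$ pairs by a possibly randomized rule that ignores their order. Put
\begin{align*}
\Delta=\mathbf{1}_A\cdot\big(\cE(x_0,g(x_0))-\cE(x_0,g^+(x_0))\big)_+.
\end{align*}
Since $\cE\ge0$,
\begin{align*}
a\,\bE[\cE(x_0,g(x_0))]\le\bE[\mathbf{1}_A\cE(x_0,g(x_0))]\le\bE[\cE(x_0,g^+(x_0))]+\bE[\Delta].
\end{align*}
By exchangeability, $\bE[\cE(x_j,g^+(x_j))]$ is the same for all $j\in I_0$. Hence \eqref{eq:in-sample} gives
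\begin{align}
\label{eq:transfer}
a\big(\bE[\Rsig(g)]-R^*\big)\le\Lambda(f)-R^*+\bE[D_{I_0}(g^+)]+\bE[\Delta].
\end{align}

\paragraph{Proof}
Let $g=\hg$, and let $g^+$ be an exact minimizer of $F_{I_0}$ over $\cG$, selected after putting the $n+1$ pairs in a uniformly random order. We have $F_{I_0}(h)=F_{I_1}(h)+\psi_{t_0}(h(x_0))/n$. So Lemma~\ref{thm:compare} and the formula for $\cE$ give $\Delta\le\mathbf{1}_An\tau$, and thus $\bE[\Delta]\le n\tau/2$.

For $h\in\cG$, we have $N_{I_0}(h-\kappa f)\le N_{I_1}(h-\kappa f)+2C_g|t_0-\eta_0|/n$, and $\bE|t_0-\eta_0|=1$. Then \eqref{eq:moment} and \eqref{eq:noise} give $\bE[D_{I_0}(g^+)]\le\fC(\cG)/\kappa$. Substituting into \eqref{eq:transfer} proves \eqref{eq:main}. For \eqref{eq:scale-free}, take $\cG=B\cF$, $C_g=B$, $\kappa=B/C$ and $\tau=0$.

Finally, using $\pip'$ in $Q$ changes $N_I(h-\kappa f)$ by at most $2|\pip'-\pip|C_g$ and affects nothing else, which justifies the remark on wrong priors. \qed

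\subsection{Proof of Theorem~\ref{thm:tight}}

Let $M,B\to\infty$ with the sample sizes, such that $M/B\to0$. Let $\cG$ consist of all functions $c-h$, where $c\in[-B,B]$ is a constant and $h$ takes values in $[0,M]$ and vanishes outside a finite set. This class is convex, $C_g=B+M$, and $\fR_{n,q}(\cG)\le B/\sqrt n+M$. Take $f\equiv2\pip-1$ and $\kappa=B$. Then $\fC(\cG)/\kappa\to0$ and $\Lambda(f)=2\pip\pin$, so the right-hand side of \eqref{eq:main} tends to $2\pip-4\pip^2$.

The training points are almost surely distinct, and every term of \eqref{eq:dpu} is strictly monotone in its value of $g$. So a minimizer has $h=M$ at the U points with $\xi_j=-1$, and $h=0$ at all other training points. Let $\zeta$ be the fraction of positive signs. The remaining objective is convex in $c$, with derivative
\begin{align*}
\zeta\sigma(c)+(1-\zeta)\sigma(c-M)-(2\zeta-1)-\pip.
\end{align*}
For each fixed $c$ this converges in probability to $\sigma(c)/2-\pip$. Hence the minimizing constant $\widehat c$ satisfies $\sigma(\widehat c)\to2\pip$ in probability. Since $\hg=\widehat c$ almost everywhere, bounded convergence gives
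\begin{align*}
\bE[\Rsig(\hg)]\to\pip(1-2\pip)+2\pip\pin=3\pip-4\pip^2.
\end{align*}
Subtracting $R^*=\pip$ finishes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:gd} and \ref{thm:noise}}

\paragraph{Preliminary}
We treat the two theorems together. In the setting of Theorem~\ref{thm:noise}, put $\chi=V\sqrt{2/n}$. Write $\phi_j=\phi(x_j)$, and let $\nu_I\in\cH$ represent $N_I$. We claim that for both index sets,
\begin{align}
\label{eq:chi}
(\bE\|\nu_I\|^2)^{1/2}+\|\bE[\nu_I]\|\le\chi.
\end{align}
For dPU, $\nu_{I_1}$ is a sum of independent terms with total mean zero, and $\bE[(t_j-\eta_j)^2]\le2$. The vector $\nu_{I_0}$ has one more independent term, $(t_0-\eta_0)\phi_0/n$. Hence $\bE\|\nu_I\|^2\le\pip^2/\Np+2/n+2/n^2$ and $\|\bE[\nu_I]\|\le1/n$, which gives \eqref{eq:chi}. Under \eqref{eq:targets}, every term has mean zero and $\bE\|\nu_I\|^2\le(n+1)V^2/n^2\le\chi^2$.

Next we describe gradient descent on $F=F_I$. Write $F(w)=\frac1n\sum_{j\in I}s(w(x_j))-\langle b,w\rangle$, so that $\nu_I=b-\frac1n\sum_{j\in I}\eta_j\phi_j$. Let $\bar z$ be the projection of $b$ onto the compact convex set
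\begin{align*}
Z=\Big\{\frac1n\sum\nolimits_{j\in I}q_j\phi_j\ \Big|\ q_j\in[0,1]\Big\}.
\end{align*}
Put $v=b-\bar z$, and note that $\|v\|\le\|\nu_I\|$. Define
\begin{align*}
\tF(w)=F(w)+\langle v,w\rangle,\qquad
H(w)=\frac1n\sum\nolimits_{j\in I}w(x_j)_+-\langle b,w\rangle+\frac12\|w\|^2.
\end{align*}
The limit $w_k/k\to v$ below is an instance of a classical fact \citep{pazy71,hirai24}. We give a full proof because we also need the other statements.

\begin{lemma}
\label{thm:diverge}
Let $w_1=0$ and $w_{k+1}=w_k-\nabla F(w_k)$. Then
\begin{enumerate}[label=(\alph*),nosep]
  \item $H(w)\ge H(v)+\|w-v\|^2/2$ for all $w$;
  \item $\|\nabla F(w_k)\|\le\|\nu_I\|+\sqrt{2/k}$;
  \item $\tF(w_k)\to\inf\tF\ge0$ and $w_k/k\to v$. In particular, $F(w_k)/k\to-\|v\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection satisfies $\langle z-\bar z,v\rangle\le0$ for all $z\in Z$. Hence $H(w)-\|w\|^2/2=\max_{z\in Z}\langle z-b,w\rangle$ is at least $-\langle v,w\rangle$, with equality at $w=v$. This proves (a).

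Write $\bar z=\frac1n\sum_j\bar q_j\phi_j$ with $\bar q_j\in[0,1]$. Then $\tF(w)=\frac1n\sum_j\psi_{\bar q_j}(w(x_j))\ge0$ and $\tF(0)\le2\ln2$. The functions $F$ and $\tF$ are convex, and their gradients are $\frac12$-Lipschitz. Since $\nabla\tF(w)\in Z-\bar z$ for every $w$, the function $\tF$ is non-increasing in the direction $v$. As $w_{k+1}=w_k-\nabla\tF(w_k)+v$,
\begin{align*}
\tF(w_{k+1})\le\tF(w_k-\nabla\tF(w_k))\le\tF(w_k)-\tfrac34\|\nabla\tF(w_k)\|^2.
\end{align*}
So $\tF(w_k)$ is non-increasing and $\sum_k\|\nabla\tF(w_k)\|^2\le\frac83\ln2\le2$. Therefore some $i\le k$ has $\|\nabla F(w_i)\|\le\|v\|+\sqrt{2/k}$. The map $w\mapsto w-\nabla F(w)$ is non-expansive, so $\|\nabla F(w_k)\|=\|w_{k+1}-w_k\|$ is non-increasing. This proves (b).

Fix $u\in\cH$, and let $r_k=w_k-(k-1)v-u$. Then $r_{k+1}=r_k-\nabla\tF(w_k)$, and by convexity
\begin{align*}
\langle\nabla\tF(w_k),r_k\rangle\ge\tF(w_k)-\tF(u+(k-1)v)\ge\tF(w_k)-\tF(u).
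\end{align*}
Expanding the squared norms and summing, we obtain
\begin{align*}
\|r_{k+1}\|^2+2\sum\nolimits_{i=1}^k\big(\tF(w_i)-\tF(u)\big)\le\|u\|^2+2.
\end{align*}
Dividing by $k$ shows $\lim_k\tF(w_k)\le\tF(u)$ for every $u$. Taking $u=0$ and using $\tF\ge0$ shows $\|w_{k+1}-kv\|^2=\cO(k)$. This proves (c).
\end{proof}

For dPU with linearly independent training features, $b$ lies outside the span of the $\phi_j$. Then $v\ne0$, and (c) shows that the training risk diverges linearly.

\paragraph{Fixed weight decay}
Fix $f\in\cH$ and let $\Omega(w)=\lambda\|w\|^2/2$. Let $g=w^\lambda$, and let $g^+$ be the unique minimizer of $F_{I_0}+\Omega$. By Lemma~\ref{thm:compare}, $\Delta=0$. With $\nu=\nu_{I_0}$, the supremum in \eqref{eq:moment} equals $\|\nu\|^2/(2\lambda)-\kappa\langle\nu,f\rangle+\lambda\kappa^2\|f\|^2/2$. Hence for every $\kappa>0$,
\begin{align*}
\bE[D_{I_0}(g^+)]\le\frac1\kappa\left(\frac1e+\frac{\bE\|\nu\|^2}{2\lambda}\right)+\frac{\kappa\lambda\|f\|^2}2+\|\bE[\nu]\|\,\|f\|.
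\end{align*}
The infimum over $\kappa$ is $\|f\|\big((2\lambda/e+\bE\|\nu\|^2)^{1/2}+\|\bE[\nu]\|\big)\le\|f\|(\chi+\sqrt\lambda)$. Substitute this into \eqref{eq:transfer} and take the infimum over $f$. This proves Theorem~\ref{thm:gd}(A) and the first bound of Theorem~\ref{thm:noise}.

\paragraph{Vanishing weight decay}
For dPU, $\|\nabla F_{I_1}\|\le3$ everywhere, so $\|w^\lambda\|\le3/\lambda$. The objective with weight decay $\lambda'$ is $\lambda'$-strongly convex and has gradient $(\lambda'-\lambda)w^\lambda$ at $w^\lambda$. Hence $\|w^\lambda-w^{\lambda'}\|\le3|1/\lambda-1/\lambda'|$. The objective with weight decay $\lambda_k$ has its Hessian between $\lambda_k$ and $3/4$, so step $k$ of Algorithm~\ref{alg:dpu} contracts the distance to $w^{\lambda_k}$ by a factor $1-\lambda_k$. Therefore $\delta_k=\|w_k-w^{\lambda_k}\|$ satisfies
\begin{align*}
\delta_1\le6,\qquad\delta_{k+1}\le(1-k^{-1/3}/2)\delta_k+2k^{-2/3}.
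\end{align*}
By induction $\delta_k\le12k^{-1/3}$, because $12k^{-1/3}-4k^{-2/3}\le12(k+1)^{-1/3}$. Since $\sigma$ is $\frac14$-Lipschitz, $\Rsig(w_k)\le\Rsig(w^{\lambda_k})+3k^{-1/3}$. Theorem~\ref{thm:gd}(B) now follows from (A).

\paragraph{No weight decay}
Let $w_k$ and $w_k^+$ be the iterates for $F_{I_1}$ and $F_{I_0}$. Mark the objects of Lemma~\ref{thm:diverge} that belong to $I_0$ with a superscript $+$. By \eqref{eq:derivative}, $D_I(w)=-(n/|I|)\langle\nabla F_I(w)+\nu_I,f\rangle$. So Lemma~\ref{thm:diverge}(b) and \eqref{eq:chi} give
\begin{align}
\label{eq:gd-moment}
\max\big\{\bE[D_{I_1}(w_k)],\ \bE[D_{I_0}(w_k^+)]\big\}\le\|f\|\big(\chi+\sqrt{2/k}\big).
\end{align}
Together with \eqref{eq:in-sample}, this proves the bound on $\Rhid$ in Theorem~\ref{thm:gd}(C).

Let $\Delta_k$ be the quantity $\Delta$ for $g=w_k$ and $g^+=w_k^+$. We show that $\Delta_k\to0$ for every realization of the data. Suppose $t_0\ge1$; the case $t_0\le0$ is symmetric. By the formula for $\cE$, it suffices to prove
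\begin{align}
\label{eq:limit-compare}
\limsup\nolimits_{k\to\infty}\big(\sigma(w_k(x_0))-\sigma(w_k^+(x_0))\big)\le0.
\end{align}
If $v(x_0)<0$, then $\sigma(w_k(x_0))\to0$ by Lemma~\ref{thm:diverge}(c). If $v^+(x_0)>0$, then $\sigma(w_k^+(x_0))\to1$. In both cases \eqref{eq:limit-compare} holds.

In the remaining case, $v(x_0)\ge0\ge v^+(x_0)$. We have $H^+(w)=H(w)+\omega(w(x_0))/n$, where $\omega(z)=z_+-t_0z$ is non-increasing. Apply Lemma~\ref{thm:diverge}(a) to $H$ at $v^+$ and to $H^+$ at $v$, and add the two inequalities:
\begin{align*}
\|v-v^+\|^2\le\big(\omega(v(x_0))-\omega(v^+(x_0))\big)/n\le0.
\end{align*}
Thus $v=v^+$, and so $\tF^+(w)=\tF(w)+\psi_{t_0}(w(x_0))/n$. By Lemma~\ref{thm:diverge}(c), $w_k$ and $w_k^+$ are $\tau_k$-minimizers of $\tF$ and $\tF^+$, respectively, for some $\tau_k\to0$. Lemma~\ref{thm:compare} with $\Phi=\tF$ now gives \eqref{eq:limit-compare}.

Since $0\le\Delta_k\le1$, we have $\bE[\Delta_k]\to0$. The iterate $w_k^+$ ignores the order of the pairs, so \eqref{eq:transfer} and \eqref{eq:gd-moment} yield
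\begin{align*}
a\big(\limsup\nolimits_{k\to\infty}\bE[\Rsig(w_k)]-R^*\big)\le\Lambda(f)-R^*+\chi\|f\|.
\end{align*}
Taking the infimum over $f\in\cH$ completes the proofs of Theorems~\ref{thm:gd} and \ref{thm:noise}. \qed

\end{document}
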